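# Existence and non-existence of the broken adaptive Liu-type estimator in multicollinear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The broken adaptive Liu-type (BALT) estimator is defined as the limit of a sequence of reweighted regressions. This paper asks for which values of the Liu parameter $d$ that limit exists. We prove that it exists, for every design of full rank, whenever all the products $d\hat\theta_j^{LS}$ lie in $[-1,1]$. No point can be added to this interval: for every value outside it, there is a standardized design on which the iteration is attracted to a cycle for an open set of responses. We find the exact threshold for each period. At the value $-1-\alpha$ the shortest possible period is asymptotic to $4/\alpha^2$ as $\alpha\downarrow0$, although orthogonal designs always give convergence there. Finally, fix $d\ne0$ and let the design approach singularity. With probability tending to one, BALT either does not exist or leaves any given bounded set. Under a condition on the orientation of the columns, it fails to exist with limiting probability at least one half.

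**Keywords:** Liu-type estimator; Broken adaptive ridge; Multicollinearity; Variable selection; Global convergence; Periodic orbit.

## 1 Introduction

Least squares estimates become unreliable when the predictors of a linear model are nearly dependent. Ridge regression [9] controls their variance with a quadratic penalty. Liu-type estimators [11, 12] center that penalty at a multiple of a preliminary estimate, which introduces a second parameter $d$. Neither method removes variables.

Sparsity can be obtained by reweighting the penalty repeatedly. This idea underlies FOCUSS [7], the adaptive ridge [6] and the broken adaptive ridge (BAR) of Dai et al. [4]. These schemes decrease a criterion with a logarithmic penalty [1, 14], and they can be viewed as majorization–minimization algorithms [10]. Error bounds for BAR fixed points were recently obtained in high-dimensional time series [3].

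Lukman, Ali and Adewuyi [13] applied the reweighting to the Liu-type penalty and called the limit of the iterates the BALT estimator. Their results on existence concern orthogonal designs, and large samples in which the eigenvalues of the correlation matrix stay bounded away from zero. Both settings exclude the severe multicollinearity that motivates the method. This matters because the BALT penalty contains the least squares estimate, which multicollinearity makes large.

We therefore ask when the limit exists. Theorem 1 gives a finite-sample criterion that needs no eigenvalue bound. Theorem 2 shows that the criterion is the best possible and determines which periods occur beyond it. Theorems 3 and 4 show that, under severe multicollinearity, failure is a likely event for every fixed $d\neq0$.

The closest negative results known to us concern other algorithms. Reweighted least squares for $\ell_1$ minimization can miss the minimizer [2, 15]. Goujaud, Taylor and Dieuleveut [8] disprove convergence of the heavy-ball method by fitting an objective to a prescribed cycle. We borrow that strategy and its use of cyclic symmetry. Here, however, the loss must remain quadratic, and the cycle must attract the ridge estimate.

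Section 2 defines the estimator and treats orthogonal designs. Section 3 states the main results, Section 4 gives three examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation and variable selection method

Consider the model

$$y=Z\theta_0+\varepsilon, \tag{1}$$

where $Z=(z_1,\dots,z_p)\in\mathbb R^{n\times p}$ has full column rank. We call $Z$ *standardized* if its columns have mean zero and $\|z_j\|^2=n$. For tuning parameters $\lambda>0$ and $d\in\mathbb R$, write

$$G=Z^\top Z,\qquad H=G/\lambda,\qquad b=\hat\theta^{LS}=G^{-1}Z^\top y,\qquad c=d\,b .$$

With $\Theta=\operatorname{diag}(\theta)$, the update in equation (9) of [13] is

$$
\begin{aligned}
f(\theta)&=\arg\min_{\theta'}\Big\{\|y-Z\theta'\|^2+\lambda\sum_{j=1}^p\big(\theta'_j/\theta_j+c_j\big)^2\Big\}\\
&=(G+\lambda\Theta^{-2})^{-1}(G-\lambda d\,\Theta^{-1})\,b .
\end{aligned}\tag{2}
$$

It extends analytically to all of $\mathbb R^p$ through

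$$f(\theta)=\Theta\,u(\theta),\qquad u(\theta)=(\Theta H\Theta+I)^{-1}(\Theta Hb-c). \tag{3}$$

In particular, a zero coordinate stays zero. Unless stated otherwise, the iteration starts from a ridge estimate with parameter $\xi>0$:

$$\theta^{(0)}=(G+\xi I)^{-1}Z^\top y,\qquad \theta^{(t+1)}=f(\theta^{(t)}). \tag{4}$$

We say that BALT *exists* if $\hat\theta=\lim_t\theta^{(t)}$ exists. The choice $d=0$ gives BAR.

**Remark 1** (Orthogonal Case)**.** Let $G=nI$ and $\mu=\lambda/n$. Coordinate $j$ evolves under

$$f_j(z)=\frac{b_jz^2-\mu c_jz}{z^2+\mu}.$$

The nonzero fixed points are the nonzero roots of $z^2-b_jz+\mu(1+c_j)$.

1. *If $|c_j|\le1$, the coordinate converges.* This follows from Theorem 1 below.

2. *If $c_j<-1$, the coordinate converges.* Replacing $z$ by $-z$ if necessary, assume $b_j>0$. The iterates are then positive. There is exactly one positive fixed point $z_*$, and $f_j(z)-z$ has the sign of $z_*-z$. Since $zf_j(z)$ is strictly increasing, $f_j(z)$ lies strictly between $z$ and $z_*^2/z$ when $z\ne z_*$. Thus $|\log(z/z_*)|$ strictly decreases away from $z_*$, and the iterates tend to $z_*$.

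3. *If $c_j>1$ and $b_j^2<4\mu(1+c_j)$, the coordinate has no limit unless an iterate is exactly zero.* The only fixed point is $0$, and it is repelling because $f_j'(0)=-c_j$.

Remark 1 of [13] assigns the limit $0$ in the third case. Its argument takes $f_j$ to be increasing on $(0,\infty)$, which fails when $c_j>0$.

## 3 Finite-sample properties of BALT

### 3.1 Existence

**Theorem 1** (Existence)**.** *If $|c_j|\le1$ for all $j$, then the iterates of $f$ converge from every starting point in $\mathbb R^p$. In particular, BALT exists whenever $|d|\,\|\hat\theta^{LS}\|_\infty\le1$.*

The proof applies to (3) with any vector $c\in[-1,1]^p$, whether or not it is proportional to $b$.

### 3.2 Cycles

Remark 1 suggests that only the upper bound $c_j\le1$ should matter. This is false for correlated designs. For $m\ge2$, define

$$\alpha_m=\inf\left\{\frac{\sum_{t=1}^m(u_t-1)^2}{\sum_{t=1}^m(u_t-1)}\;:\;u\in(0,\infty)^m,\ \prod_{t=1}^m u_t=1,\ u\ne\mathbf 1\right\}, \tag{5}$$

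where $\mathbf 1$ is the vector of ones. The denominator is positive by the arithmetic–geometric mean inequality. Lemma 2 shows that $\alpha_2=2$, that $\alpha_m$ is positive and nonincreasing, and that $\alpha_m\sim2/\sqrt m$.

**Theorem 2** (Exact Threshold for Each Period)**.** *Let $m\ge2$.*

*(i) If every $c_j$ lies in $[-1-\alpha_m,\,1]$, then $f$ has no cycle of least period $m$.*

*(ii) Let $\gamma\notin[-1-\alpha_m,\,1]$, and fix any $\lambda>0$, $\xi>0$ and $d\ne0$. There is a $p$ with the following property. For every sufficiently large $n$, there are a standardized $n\times p$ design of full rank and a response $y_0$ for which $c=\gamma\mathbf 1$. For all $y$ in a neighborhood of $y_0$, the sequence (4) converges to an attracting cycle of least period $m$.*

Since $\alpha_m\to0$, Theorems 1 and 2 answer our question.

**Corollary 1.** *Fix $\lambda>0$, $\xi>0$, $d\neq0$ and a set $\mathcal I\subset\mathbb R$. The condition "$d\hat\theta_j^{LS}\in\mathcal I$ for all $j$" guarantees that BALT exists, over all standardized designs of full rank and all responses, if and only if $\mathcal I\subset[-1,1]$.*

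For $c=\gamma\mathbf 1$ with $\gamma>1$ or $\gamma<-3$, every period $m\geq2$ occurs. For $\gamma=-1-\alpha$ with $\alpha>0$, the periods that occur are exactly those with $\alpha_m<\alpha$. The least of them is asymptotic to $4/\alpha^2$ as $\alpha\downarrow0$.

### 3.3 Severe multicollinearity

The designs in Theorem 2 are specially constructed. The next result applies to every design of full rank.

**Theorem 3** (Necessary Conditions)**.** *Fix $Z$, $\lambda$, $\xi$ and $d$. For Lebesgue-almost every $y$, if BALT exists, then:*

*(i) $\hat\theta_j\ne0$ for every $j$ with $|c_j|>1$;*

*(ii) the fitted values satisfy*

$$\Big|\,\big\|Z\hat\theta-\tfrac12y\big\|^2-\tfrac14\|y\|^2+\lambda d\,\mathbf 1^\top b\,\Big|\le\lambda p. \tag{6}$$

*Consequently, BALT does not exist for almost every $y$ such that*

$$d\sum_{j=1}^p\hat\theta_j^{LS}>p+\frac{\|y\|^2}{4\lambda}. \tag{7}$$

Multicollinearity can inflate the variance of the left side of (7) while the right side stays bounded in probability. To make this precise, consider a sequence of designs $Z_k$ and the following assumptions.

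(C1) $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The quantities $n$, $p$, $\sigma>0$, $\lambda$, $\xi$ and $d\ne0$ are fixed, and $\theta_0$ stays bounded.

(C2) Each $Z_k$ is standardized and of full rank, and $\lambda_{\min}(G_k)\to0$.

(C3) The columns fall into $K\ge1$ fixed, mutually orthogonal groups. The Gram matrix $\Gamma_k$ of each group satisfies $\mathbf 1^\top\Gamma_k^{-1}\mathbf 1\to\infty$.

**Theorem 4** (Failure under Multicollinearity)**.** *Assume (C1) and (C2), and let $M<\infty$. As $k\to\infty$:*

*(i) $\Pr(\text{BALT exists and }\|\hat\theta\|\le M)\to0$.*

*(ii) $\Pr(\text{BALT exists and }\hat\theta_j=0)\to0$ for every $j$ whose variance inflation factor $n(G_k^{-1})_{jj}$ tends to infinity.*

*(iii) If (C3) also holds, then*

$$\limsup_k\Pr(\text{BALT exists})\le2^{-K},\qquad \Pr(\text{BALT exists and }\|y-Z_k\hat\theta\|\le M)\to0 .$$

For $K=1$, condition (C3) involves no orthogonality. It holds whenever $Z_k$ approaches a design with a null vector whose entries have nonzero sum, as happens for shares that add up to nearly one. Under (C2) it can always be arranged by reversing the signs of some columns, because the average of $s^\top G_k^{-1}s$ over $s\in\{\pm1\}^p$ is $\operatorname{tr}G_k^{-1}$.

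## 4 Examples

### 4.1 Example I: One predictor

Take $G=\lambda=n$, $b=1$ and $d=2$. Then $f(z)=(z^2-2z)/(z^2+1)$ exchanges $1$ and $-1/2$, and $f'(1)f'(-1/2)=-4/5$. This cycle attracts the ridge estimate $n/(n+\xi)$ when $\xi/n$ is small.

### 4.2 Example II: Cycles caused by correlation

Suppose that all $c_j=-2$. By Remark 1, BALT exists on every orthogonal design. Since $\alpha_2=2$, no design has a cycle of period two. However, the choice $u_1=\dots=u_8=3/2$, $u_9=(2/3)^8$ in (5) shows that $\alpha_9<1$. Every period $m\ge9$ therefore occurs on some correlated design.

### 4.3 Example III: Two correlated predictors

Let $n=100$, $p=2$, $\theta_0=0$ and $\sigma=1$, with Gaussian errors. Take $\lambda=50$ and $d=2$, which lie in the tuning ranges of [13].

If the standardized predictors are orthogonal, then $c_j\sim\mathcal N(0,0.04)$. By Theorem 1, BALT fails to exist with probability below $2\times10^{-6}$.

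If their correlation is $-0.999$, the left side of (7) has law $\mathcal N(0,80)$. The right side is at most $3$, except on the event $\|y\|^2>200$, which has probability below $10^{-6}$. BALT then fails to exist with probability greater than $0.36$.

## 5 Concluding remarks

The interval $[-1,1]$ is the exact range of $d\hat\theta_j^{LS}$ that guarantees the existence of BALT for all designs. A particular data set may still give convergence outside it. Our cycles use many strongly correlated predictors, and we have not determined how few would suffice. We have not treated $p>n$, where $\hat\theta^{LS}$ is not uniquely defined.

The results suggest a simple safeguard: clip each $c_j$ to $[-1,1]$ in (3). The clipped estimator agrees with BALT under the criterion of Theorem 1, and it exists for every response. By (A.6) below, its residual norm never exceeds $\|y\|$.

## Appendix: Proofs of the Main Results

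Write $\|v\|_H^2=v^\top Hv$ and $Q(\theta)=\frac12\|\theta-b\|_H^2$. For $\theta'=f(\theta)$ and $u=u(\theta)$, equation (3) reads

$$\theta_j'=\theta_ju_j,\qquad u_j+c_j+\theta_j\,[H(\theta'-b)]_j=0 . \tag{A.1}$$

Expanding $Q$ about $\theta'$ and using (A.1) gives

$$Q(\theta)-Q(\theta')=\tfrac12\|\theta'-\theta\|_H^2+\sum_j(u_j+c_j)(u_j-1). \tag{A.2}$$

Indices with $\theta_j=0$ contribute zero to the sum. For $|\gamma|\le1$ and real $v\ne0$, we also have

$$(v+\gamma)(v-1)-(1+\gamma)\log|v|=\frac{1-\gamma}2(v-1)^2+\frac{1+\gamma}2\big(v^2-1-\log v^2\big)\ge0 . \tag{A.3}$$

**Lemma 1.** For every $c$, the map $f$ has bounded range and finitely many fixed points.

*Proof.* Multiplying the second equation in (A.1) by $u_j$ and summing gives

$$\theta'^\top H(\theta'-b)=-\sum_ju_j(u_j+c_j)\le\|c\|^2/4.$$

This bounds $\theta'$, since $H$ is positive definite.

A fixed point with support $S$ has $u_j=1$ on $S$, so

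$$\theta_j\,[H_{SS}\theta_S-(Hb)_S]_j+1+c_j=0,\qquad j\in S. \tag{A.4}$$

Suppose the solutions of (A.4) in $\mathbb C^S$ were unbounded. A limit of normalized solutions would give $v\ne0$ with $v_j(H_{SS}v)_j=0$ for all $j\in S$. On the support $A$ of $v$ we would have $H_{AA}v_A=0$, which is impossible. The solutions thus form a bounded complex algebraic set, and such a set is finite. □

*Proof of Theorem 1.* Define

$$J(\theta)=\{j:\theta_j\ne0,\ c_j>-1\},\qquad F(\theta)=Q(\theta)+\sum_{j\in J(\theta)}(1+c_j)\log|\theta_j| .$$

We always have $J(f(\theta))\subset J(\theta)$. Indices outside $J(\theta)$ contribute $0$ or $(u_j-1)^2$ to (A.2). Hence, by (A.3),

$$F(\theta)-F(f(\theta))\ge\tfrac12\|f(\theta)-\theta\|_H^2\qquad\text{whenever }J(f(\theta))=J(\theta). \tag{A.5}$$

So $f$ strictly decreases $\Lambda=(|J|,F)$ in the lexicographic order, except at fixed points. Because $F$ need not be bounded below, this does not yet give convergence. We use a backward orbit, in the manner of the Butler–McGehee lemma [5].

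Let $\Omega$ be the set of limit points of the iterates. It is nonempty and compact, and $f(\Omega)\subset\Omega$. The points of $\Omega$ with least $|J|$ form a compact set, on which $J$ is locally constant and $F$ is continuous. Therefore $\Lambda$ attains its minimum over $\Omega$ at some $\theta^*$, which must be a fixed point.

Suppose the iterates do not converge to $\theta^*$. By Lemma 1, there is a closed ball $U$ centered at $\theta^*$ that contains no other fixed point and that the iterates leave infinitely often. The iterates also come arbitrarily close to the fixed point $\theta^*$. By continuity, there are times $t_i\to\infty$ such that $\theta^{(t_i-k)}\in U$ for $0\le k\le i$ and $\theta^{(t_i+1)}\notin U$.

Along a diagonal subsequence, $\theta^{(t_i-k)}\to x_k$ for each $k\ge0$. Then

$$x_k\in U\cap\Omega,\qquad f(x_{k+1})=x_k,\qquad f(x_0)\notin\operatorname{int}U .$$

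In particular, $x_0$ is not a fixed point.

The sets $J(x_k)$ increase with $k$, so they eventually equal some $J_\infty$. From then on, $F(x_k)$ is nondecreasing and bounded above. By (A.5), $x_{k+1}-x_k\to0$. Every limit point of $(x_k)$ is therefore a fixed point in $U$, and so $x_k\to\theta^*$.

Since $F(x_k)$ is also bounded below, the coordinates in $J_\infty$ stay away from zero. Thus $J(\theta^*)=J_\infty$ and $F(\theta^*)=\lim_kF(x_k)$. It follows that

$$\Lambda(\theta^*)\ge\Lambda(x_0)>\Lambda(f(x_0)).$$

As $f(x_0)\in\Omega$, this contradicts the choice of $\theta^*$. □

Theorem 2 requires two more lemmas. For $u\in\mathbb R^m$, put

$$E_\gamma(u)=\sum_{t=1}^m(u_t+\gamma)(u_t-1).$$

**Lemma 2.** (a) $E_\gamma(u)\ge0$ for all $u\in\mathbb R^m$ with $\prod_tu_t=1$ if and only if $\gamma\in[-1-\alpha_m,1]$.

(b) The sequence $\alpha_m$ is positive and nonincreasing, with $\alpha_2=2$ and $\sqrt m\,\alpha_m\to2$.

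*Proof.* (a) For $|\gamma|\le1$, sum (A.3) over $t$. For $\gamma>1$, the vector $(-1,-1,1,\dots,1)$ gives $E_\gamma=-4(\gamma-1)<0$. For $\gamma<-1$, replacing each $u_t$ by $|u_t|$ does not increase $E_\gamma$, so only positive vectors matter. The claim then follows from (5) and the identity

$$E_\gamma(u)=\sum_t(u_t-1)^2+(1+\gamma)\sum_t(u_t-1).$$

(b) Appending a coordinate equal to $1$ shows that $\alpha_{m+1}\le\alpha_m$. For $u=(v,1/v)$, the ratio in (5) is $v+1/v$, so $\alpha_2=2$.

Write $h_t=u_t-1$, $A=\sum h_t^2$ and $B=\sum h_t>0$. Taking $h_1=\dots=h_{m-1}=(m-1)^{-1/2}$ forces $h_m\in(-1,0)$. This gives $\alpha_m\le2/(\sqrt{m-1}-1)$ for $m\ge3$.

For the lower bound, suppose first that all $u_t\ge1/m$. Then

$$h_t-\log(1+h_t)=h_t^2\int_0^1\frac{s\,ds}{1+sh_t}\le h_t^2\,\frac{\log m}{1-1/m}\le2h_t^2\log m.$$

Summing gives $B\le2A\log m$. Otherwise some $h_t<-(1-1/m)$, and the remaining terms sum to more than $B$. By the Cauchy–Schwarz inequality,

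$$A\ge(1-1/m)^2+B^2/m\ge2(1-1/m)B/\sqrt m .$$

Hence $\alpha_m\ge\min\{1/(2\log m),\,2(1-1/m)/\sqrt m\}$. □

We next describe the maps that arise from BALT in a collinear limit. A *weighted family* on $\mathbb R^m$ is a finite list of affine functions $\ell_i$, whose gradients $a_i$ span $\mathbb R^m$, together with weights $\omega_i>0$. For $w\in\mathbb R$, and for $x$ at which no $\ell_i$ vanishes, define

$$N_w(x)=x+\arg\min_{\Delta\in\mathbb R^m}\sum_i\omega_i\Big(\frac{a_i^\top\Delta}{\ell_i(x)}+w\Big)^2 .$$

This map is unchanged if an $\ell_i$ is rescaled, or if all the weights are multiplied by a common positive factor.

**Lemma 3.** Let $x_1,\dots,x_L\in\mathbb R^m$ be distinct points with no zero coordinates. Suppose that $x'_\nu\in\mathbb R^m$ and $w_\nu\in\mathbb R$ satisfy, for each $\nu$,

$$\sum_{j=1}^mh_{\nu j}(h_{\nu j}+w_\nu)<0,\qquad\text{where } h_{\nu j}=x'_{\nu j}/x_{\nu j}-1 .$$

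Then there is a weighted family, with no $\ell_i$ vanishing at any $x_\nu$, such that $N_{w_\nu}(x_\nu)=x'_\nu$ and $DN_{w_\nu}(x_\nu)=0$ for all $\nu$.

*Proof.* The minimizing $\Delta$ is the unique zero of

$$\Phi_w(x,\Delta)=\sum_i\omega_i\Big(\frac{a_i^\top\Delta}{\ell_i(x)}+w\Big)\frac{a_i}{\ell_i(x)} .$$

Implicit differentiation gives $DN_w=(\partial_\Delta\Phi_w)^{-1}\Psi_w$, where

$$\Psi_w(x,\Delta)=\partial_\Delta\Phi_w-\partial_x\Phi_w=\sum_i\omega_i\Big(1+w+\frac{2a_i^\top\Delta}{\ell_i(x)}\Big)\frac{a_ia_i^\top}{\ell_i(x)^2}.$$

Put $\Delta_\nu=x'_\nu-x_\nu\neq0$. We need $\Phi_{w_\nu}$ and $\Psi_{w_\nu}$ to vanish at $(x_\nu,\Delta_\nu)$. These conditions are linear in the weights, and the task is to meet them with positive weights.

Begin with the $m$ coordinate functions, each of weight one. Denote their contributions to $\Phi_{w_\nu}$ and $\Psi_{w_\nu}$ at $(x_\nu,\Delta_\nu)$ by $-e_\nu$ and $-B_\nu$. The hypothesis says that $e_\nu^\top\Delta_\nu>0$. Therefore

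$$P_\nu=\frac{e_\nu e_\nu^\top}{e_\nu^\top\Delta_\nu}+I-\frac{\Delta_\nu\Delta_\nu^\top}{\|\Delta_\nu\|^2}$$

is positive definite, and $P_\nu\Delta_\nu=e_\nu$.

Let $\mathcal A_\nu$ be the set of vectors that are orthogonal neither to $\Delta_\nu$ nor to any $x_{\nu'}-x_\nu$ with $\nu'\ne\nu$. It is the complement of finitely many hyperplanes. We can write

$$P_\nu=\sum_k\kappa^\circ_{\nu k}\,a_{\nu k}a_{\nu k}^\top,\qquad \kappa^\circ_{\nu k}>0,\quad a_{\nu k}\in\mathcal A_\nu,$$

as a finite sum in which the matrices $a_{\nu k}a_{\nu k}^\top$ span all symmetric matrices. To do so, choose a finite spanning set of this form and subtract a small positive multiple of its sum from $P_\nu$. The remainder $R$ is positive definite. It equals $\sum_k(R^{1/2}q_k)(R^{1/2}q_k)^\top$ for every orthonormal basis $(q_k)$, and almost every such basis has all $R^{1/2}q_k\in\mathcal A_\nu$.

For small $\delta>0$ and each pair $(\nu,k)$, add to the family the two functions

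$$a_{\nu k}^\top(x-x_\nu)\pm\delta,\qquad\text{with weights}\quad\tfrac12\delta^2(\kappa_{\nu k}\pm\delta\eta_{\nu k}),$$

where $\kappa_{\nu k}$ and $\eta_{\nu k}$ are unknowns. Omitting subscripts, this pair contributes

$$(\kappa\,a^\top\Delta+w\delta^2\eta)\,a\qquad\text{and}\qquad\big((1+w)\kappa+2\eta\,a^\top\Delta\big)\,aa^\top$$

to $\Phi$ and $\Psi$ at $(x_\nu,\Delta_\nu)$. At every other $x_{\nu'}$ the two functions stay away from zero as $\delta\to0$. Their contributions there are linear in $(\kappa,\eta)$ with coefficients $O(\delta^2)$.

The required conditions thus form a linear system $\mathcal L_\delta(\kappa,\eta)=(e_\nu,B_\nu)_\nu$. As $\delta\to0$, the map $\mathcal L_\delta$ tends to the map $\mathcal L_0$ whose $\nu$th component is

$$\Big(\sum_k\kappa_{\nu k}a_{\nu k}a_{\nu k}^\top\Delta_\nu,\ \ \sum_k\big((1+w_\nu)\kappa_{\nu k}+2\eta_{\nu k}a_{\nu k}^\top\Delta_\nu\big)a_{\nu k}a_{\nu k}^\top\Big).$$

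By the spanning property, $\kappa$ can make the first entry any vector. Since $a_{\nu k}^\top\Delta_\nu\ne0$, $\eta$ can then make the second entry any symmetric matrix. So $\mathcal L_0$ is surjective, and the limiting system has a solution of the form $(\kappa^\circ,\eta^\circ)$.

The right inverse $\mathcal L_\delta^\top(\mathcal L_\delta\mathcal L_\delta^\top)^{-1}$ stays bounded as $\delta\to0$. Hence the system has exact solutions tending to $(\kappa^\circ,\eta^\circ)$. For small $\delta$, all the resulting weights are positive. □

*Proof of Theorem 2.* (i) Along a cycle of period $m$ the support is constant. For each $j$ in the support, the $m$ successive values of $u_j$ have product one. Sum (A.2) around the cycle. The left side vanishes, and each coordinate contributes a nonnegative amount to the last sum, by Lemma 2(a). All the steps are therefore zero.

(ii) Call a pair $(g,z)$ *$m$-cyclic* if $g$ is a $C^1$ map on an open set, the orbit of $z$ converges within that set to a cycle of least period $m$, and the derivative of the $m$th iterate on the cycle has spectral radius below one.

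This property survives small changes of $z$, and changes of $g$ that are $C^1$-small on compact sets. Indeed, in a suitable norm the $m$th iterate contracts a small closed ball about a point of the cycle into its interior. The ball and its first $m-1$ images are disjoint, and the orbit enters its interior after finitely many steps. All these conditions are open.

*Step 1: a cycle for a weighted family.* By Lemma 2(a), there is an $m$-periodic sequence of nonzero numbers $s_t$ whose ratios $u_t=s_{t+1}/s_t$ satisfy $E_\gamma(u)<0$. After a small perturbation, $s_1,\dots,s_m$ are distinct. Put

$$x_t=(s_{t+1},\dots,s_{t+m})\quad(t\in\mathbb Z/m\mathbb Z),\qquad x_*=2x_0 .$$

These $m+1$ points are distinct. Apply Lemma 3 to the moves $x_t\mapsto x_{t+1}$ with $w=1+\gamma$, and to the move $x_*\mapsto x_0$ with $w=1$. The sums in its hypothesis equal $E_\gamma(u)$ and $-m/4$, so they are negative.

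We obtain a weighted family for which $(N_{1+\gamma},N_1(x_*))$ is $m$-cyclic. Perturb the weights to rational numbers and multiply them by a common factor, so that they become integers $\omega_i\ge2$. The pair remains $m$-cyclic. Finally, rescale the functions so that $\ell_i(x_*)=\gamma/d$ for all $i$.

*Step 2: the design.* Let $p=\sum_i\omega_i$. Define the injective affine map $\iota:\mathbb R^m\to\mathbb R^p$ by listing each $\ell_i(x)$ in a block of $\omega_i$ equal coordinates. Its range is $b+V$, where $b=\iota(x_*)=(\gamma/d)\mathbf 1$ and $V$ is a subspace of vectors that are constant on blocks.

Let $\Pi$ be the orthogonal projector onto $V^\perp$. It commutes with permutations within a block, so its diagonal has a constant value $\pi_i\le1$ on block $i$. To each diagonal block of $\Pi$, add

$$\frac{1-\pi_i}{1-1/\omega_i}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{\omega_i}\Big).$$

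The added matrices are positive semidefinite and vanish on $V$. The result $P$ is therefore positive semidefinite, with kernel $V$ and unit diagonal.

For $n>p$, set

$$G_n=(n-1/n)P+I/n,\qquad Z=U_nG_n^{1/2},\qquad y_0=Zb,$$

where $U_n\in\mathbb R^{n\times p}$ has orthonormal columns of mean zero. Then $Z$ is standardized and has full rank. The least squares estimate for $y_0$ is $b$, so $c=\gamma\mathbf 1$.

*Step 3: passage to the limit.* Let $f_n$ be the update for these data, and let $\theta$ have no zero coordinate. By (2), the vector $v=f_n(\theta)-b$ solves

$$(n-1/n)Pv+r=0,\qquad r=v/n+\lambda\Theta^{-2}(b+v)+\lambda\Theta^{-1}c .$$

Equivalently,

$$(I-\Pi)r=0,\qquad(1-n^{-2})Pv+n^{-1}\Pi r=0 .$$

This linear system for $v$ depends smoothly on $(1/n,\theta)$. At $1/n=0$ it is nonsingular, and its solution gives

$$f_\infty(\theta)=\arg\min_{\theta'\in b+V}\sum_j(\theta'_j/\theta_j+\gamma)^2 .$$

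Hence $f_n\to f_\infty$ in $C^1$ on compact sets that avoid the coordinate hyperplanes.

By construction, $f_\infty\circ\iota=\iota\circ N_{1+\gamma}$. Moreover, $Df_\infty$ takes its values in $V$. The eigenvalues associated with the embedded cycle are therefore those of the original cycle, together with zeros.

The ridge estimate $(G_n+\xi I)^{-1}G_nb$ tends to $\Pi b$, the point of $b+V$ with least norm. Since

$$\|\iota(x_*+\Delta)\|^2=(\gamma/d)^2\sum_i\omega_i\Big(\frac{a_i^\top\Delta}{\ell_i(x_*)}+1\Big)^2,$$

we have $\Pi b=\iota(N_1(x_*))$. Thus $(f_\infty,\Pi b)$ is $m$-cyclic, and so is $(f_n,\theta^{(0)})$ for all large $n$. For each such $n$, the update and the starting point depend smoothly on $y$. The property therefore persists near $y_0$. □

*Proof of Theorem 3.* We first show that, for almost every $y$, no iterate has a zero coordinate. By (3) and (4), each $\theta_j^{(t)}$ is a real-analytic function of $b\in\mathbb R^p$. Choose $b^\circ$ so that neither $b^\circ$ nor $(G+\xi I)^{-1}Gb^\circ$ has a zero coordinate, and take $b=Rb^\circ$. With $D_t=\operatorname{diag}(\theta^{(t)}/R)$, equation (2) becomes

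$$\theta^{(t+1)}/R=(G+\lambda R^{-2}D_t^{-2})^{-1}(G-\lambda dR^{-1}D_t^{-1})\,b^\circ .$$

By induction, $\theta^{(t)}/R\to b^\circ$ as $R\to\infty$, for each $t\ge1$. So none of these countably many analytic functions vanishes identically, and their zero sets are null. Since $y\mapsto b$ is a linear surjection, the corresponding set of responses is also null.

Take $y$ outside that set, and suppose that $\hat\theta$ exists. If $\hat\theta_j=0$, then (A.1) gives $\theta_j^{(t+1)}/\theta_j^{(t)}\to-c_j$. A sequence of nonzero numbers with this property can tend to zero only if $|c_j|\le1$. This proves (i).

Let $S$ be the support of the fixed point $\hat\theta$. Equation (A.4) says that $\hat\theta_j\,z_j^\top(y-Z\hat\theta)=\lambda(1+c_j)$ for $j\in S$. Summing over $S$, as is done for BAR in [3], gives

$$\tfrac14\|y\|^2-\big\|Z\hat\theta-\tfrac12y\big\|^2=\lambda\sum_{j\in S}(1+c_j). \tag{A.6}$$

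By (i),

$$\Big|\sum_{j\in S}(1+c_j)-\sum_{j=1}^pc_j\Big|=\Big||S|-\sum_{j\notin S}c_j\Big|\le p .$$

This proves (6). Under (7), inequality (6) would make a squared norm negative. □

*Proof of Theorem 4.* For each $k$, the conclusions of Theorem 3 hold almost surely. We have $b\sim\mathcal N(\theta_0,\sigma^2G_k^{-1})$, and $\|y\|\le\sqrt n\|\theta_0\|_1+\|\varepsilon\|$ is bounded in probability.

(i) If $\hat\theta$ exists and $\|\hat\theta\|\le M$, then Theorem 3(i) and (A.4) show that every $j$ satisfies

$$|c_j|\le1\qquad\text{or}\qquad\lambda|1+c_j|\le M\sqrt n\,\big(\|y\|+M\sqrt{np}\big).$$

But some Gaussian coordinate $c_j$ has variance at least $d^2\sigma^2/(p\,\lambda_{\min}(G_k))$. Hence $\|c\|_\infty\to\infty$ in probability, which proves (i).

(ii) By Theorem 3(i), the probability is at most $\Pr(|c_j|\le1)$. This tends to zero because the variance of $c_j$ diverges.

(iii) Both (3) and (4) split over the orthogonal groups. So BALT exists only if it exists for the regression of $y$ on each group separately.

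Let $W_g$ be the sum of the $c_j$ over group $g$. The $W_g$ are independent Gaussian variables, with bounded means and diverging variances. Applying (7) to each group gives, for every $L>0$,

$$\Pr(\text{BALT exists})\le\Pr(\|y\|>L)+\prod_{g=1}^K\Pr\big(W_g\le p+L^2/(4\lambda)\big).$$

The product tends to $2^{-K}$ as $k\to\infty$. Letting $L\to\infty$ proves the first claim.

Finally, if $\|y-Z_k\hat\theta\|\le M$, then (6) bounds $|\sum_gW_g|$ in terms of $M$, $\|y\|$, $\lambda$ and $p$. Since $|\sum_gW_g|\to\infty$ in probability, the second claim follows. □
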